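# GIBBS SAMPLING WITH MANY SMALL EFFECTS: FAST MIXING UNDER ARBITRARY COLLINEARITY, AND BAYESIAN VARIABLE SELECTION FOR GENERALIZED LINEAR MODELS

Claude

*Autonomous unpublished manuscript*

Suppose that $m$ independent, finitely valued random vectors are observed only through their sum plus standard normal noise. We prove that if each vector has length at most $c(\ln m)^{-3/2}$, then the Gibbs sampler for the posterior reduces relative entropy by a universal factor every $m$ steps. Nothing else is assumed about the prior weights, the dimension, the angles between the vectors or the observation. Lengths of order $(\ln m)^{-1/2}$ can already require $e^{c\sqrt m}$ steps. We apply the theorem to Bayesian variable selection in normal (known variance), logistic, probit and Poisson regression, with $K$ bounded covariates and a known bound on the $\ell_1$ norm of the coefficients. For a prior that builds the coefficients from small increments, the Gibbs sampler mixes rapidly for every such design. When $K$ is polynomial in the sample size $n$, it needs $O(\sqrt n\ln^4n)$ steps with high probability. The fitted densities then converge at the Hellinger rate $n^{-1/4}$, up to logarithms. The rate is near $n^{-1/2}$ if the ordered coefficients decay exponentially and the second moment matrix of the covariates has eigenvalues bounded below. The theorem also gives fast mixing for Ising models with a negative semidefinite interaction of any rank and norm, provided its diagonal entries are at most $c(\ln m)^{-3}$ in absolute value.

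**1. Introduction.** Jiang [13] showed that Bayesian variable selection (BVS) in a generalized linear model (GLM) can produce densities close to the true one when there are many more covariates than observations. His theorem assumes bounded covariates and summable coefficients. It assumes nothing about the correlations among the covariates, which matters because they are often strong in applications. Later work has refined the statistical theory considerably (e.g., [7, 12]).

In practice, however, the posterior is available only through a Markov chain. A guarantee for the fitted densities therefore needs a second theorem, which says that the chain converges under equally weak conditions. Yang, Wainwright and Jordan [25] prove rapid mixing in linear regression under restricted eigenvalue and signal strength conditions. Kumar, Sarkar, Tian and Zhu [16, 17] remove the signal strength condition for designs that are nearly orthogonal on sparse vectors. Montanari and Wu [21] treat random designs with $n$ at least proportional to $K$. The following example shows why the design enters.

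EXAMPLE. Consider normal regression with unit variance, two covariates $x_1=x_2\equiv1$, and all $n$ responses equal to 1. Let $\beta_1,\beta_2$ be independent and uniform on $\{0,1\}$ under the prior. The posterior has modes $(1,0)$ and $(0,1)$, and the other two points have relative weight $e^{-n/2}$. The Gibbs sampler needs of order $e^{n/2}$ steps to pass from one mode to the other.

A natural remedy is to assemble the coefficients from many small pieces, so that weight can move gradually between correlated variables. Small pieces are used in boosting [6] and in Bayesian additive regression trees [8]. In normal regression, the posterior of $m$ independent pieces $\xi_1,\ldots,\xi_m$ has the form

$$\mu(\xi)\propto e^{-\|S\|^2/2}\prod_{k=1}^m\nu_k(\xi_k),\qquad S=\sum_{k=1}^mv_k(\xi_k),\qquad\|v_k\|\le\rho. \tag{1}$$

Here $v_k(\xi_k)\in\mathbb R^n$ is the contribution of piece $k$ to the fitted values, and the responses have been absorbed into the weights $\nu_k$.

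Each pair of pieces interacts weakly, but the matrix of inner products $v_k^Tv_l$ can have norm $m\rho^2$. Conditions on that norm therefore require $\rho^2$ of order $1/m$ in the worst case. In regression $\rho^2$ is of order $n/m^2$, so they require at least of order $n$ pieces, whereas the usual statistical bound needs $m\ln K\ll n$. McDonald and Barron [18] meet a similar conflict for Bayesian neural networks and report that they could not combine risk control with polynomial-time sampling.

Our main result, Theorem 3, is that $\rho^2\le c(\ln m)^{-3}$ suffices for *every* distribution of the form (1) on a finite product space. The Gibbs sampler then contracts relative entropy as fast as it does for independent pieces, up to a universal constant. Theorem 4 shows that some power of $\ln m$ is necessary.

For regression this means that slightly more than $\sqrt n$ pieces are enough. Up to logarithms, that is also the number that balances approximation and estimation error over an $\ell_1$ ball. We obtain a variable selection prior that is computable for every bounded design, in logistic, probit and Poisson regression as well as in normal regression (Theorem 1). For polynomial $K$ and a known $\ell_1$ bound, its rate is $n^{-1/4}$ up to logarithms (Theorem 2). No coefficients are integrated out, and no conjugacy is needed.

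The closest earlier work on (1) concerns spin systems. Bauerschmidt and Bodineau [5] and Eldan, Koehler and Zeitouni [9] treat Ising interactions whose spectrum lies in an interval of length less than 1. Large negative eigenvalues have been allowed when they are few or have special structure [2, 14, 20]. Discrete Bochner identities exploit repulsion when a nonlinear transform of the pair interaction is positive semidefinite up to a diagonal term [10, 15]. For Langevin dynamics, Wang [24] exploits convexity of a mean field interaction, assuming functional inequalities for single particles. Theorem 3 assumes only a bound on the lengths $\|v_k\|$.

Its proof uses the local-to-global method [1, 3] and the auxiliary variable method of [5]. The new step is a bootstrap that turns a Poincaré inequality back into a sharper bound on correlations. The bootstrap rests on the fact that an analytic function cannot be nearly periodic with a short period unless it is nearly constant.

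**2. Notation and framework.** We write $|\cdot|_1$ for the $\ell_1$ norm and $\|\cdot\|$ for the Euclidean norm of a vector or tensor. The data $D^n=(x^{(i)},y^{(i)})_{i=1}^n$ have covariates in $[-1,1]^K$. The conditional density of $y$ is $p_\beta=f(y,x^T\beta)$, and we consider two kinds of model.

(a) *Canonical link*: $f(y,h)=\exp\{yh-b(h)+c(y)\}$, where the family is nondegenerate and $b$ is finite on $\mathbb R$. Then $b$ is real analytic and $b''>0$. This includes logistic regression, Poisson regression and, after rescaling $y$, normal regression with known variance.

(b) *Probit*: $f(1,h)=\Phi(h)$ and $f(0,h)=\Phi(-h)$. Both functions $-\ln\Phi(\pm h)$ are real analytic with positive second derivative.

For computational statements the data are arbitrary. For statistical statements they are i.i.d., with any covariate distribution and with true density $p^*=p_{\beta^*}$. As in [13], the loss is the Hellinger distance $d$, where $d(p,p^*)^2=E_x\int(\sqrt p-\sqrt{p^*})^2$. We write $\Delta(r)$ for the sum of all but the $r$ largest of the $|\beta_j^*|$.

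Let $\mu$ be a positive distribution of $\xi=(\xi_1,\ldots,\xi_m)$ on a finite product space. One step of the *Gibbs sampler* picks a site $k$ uniformly and redraws $\xi_k$ given the remaining coordinates $\xi_{-k}$. Write $\operatorname{Ent}g=Eg\ln g-Eg\ln Eg$. Let $\Gamma(\mu)$ be the smallest constant such that

$$\operatorname{Ent}g\le\Gamma(\mu)\sum_kE\operatorname{Ent}(g\mid\xi_{-k})\qquad\text{for all }g\ge0 .$$

By convexity of entropy, each step multiplies the relative entropy with respect to $\mu$ by at most $1-1/\{m\Gamma(\mu)\}$. By Pinsker's inequality, from any starting point the chain is within $\delta$ of $\mu$ in total variation after

$$m\,\Gamma(\mu)\,\ln\{\delta^{-2}\ln(1/\min\mu)\} \tag{2}$$

steps. The *relaxation time* is $m\max_g\operatorname{Var}g/\sum_kE\operatorname{Var}(g\mid\xi_{-k})$. It is at most $m\Gamma(\mu)$, and up to constants it is a lower bound for the mixing time.

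**3. A prior specification.** Fix $R>0$ and an integer $m\ge3$, and put

$$\beta=\tau(\xi_1+\cdots+\xi_m),\qquad\tau=R/m. \tag{3}$$

The $\xi_k$ are i.i.d. on $\{0,\pm e_1,\ldots,\pm e_K\}$, where the $e_j$ are the coordinate vectors. The value 0 has weight 1, and each other value has weight $q=1/(4mK^2)$. Thus each piece either stays idle or adds $\pm\tau$ to one coefficient. At most $m$ variables are selected, and $|\beta|_1\le R$. The prior does not depend on the covariates or the responses. A Gibbs step compares $2K+1$ values of one piece and takes $O(nK)$ evaluations of $f$.

**4. Convergence results for GLM.** The first result concerns the chain. It holds for more general priors of the form (3).

THEOREM 1. *Consider model* (a) *or* (b). *Let $\beta$ be given by* (3), *where under the prior the $\xi_k$ are independent and finitely valued, with $|\xi_k|_1\le1$. There is a constant $C$, depending only on the model and on $R$, such that if*

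$$m\ge C\sqrt n\,(\ln m)^2, \tag{4}$$

*then the posterior $\mu$ of $\xi$ satisfies $\Gamma(\mu)\le C\ln m$. This holds for every $K$, all covariates in $[-1,1]^K$ and all responses.*

The second result concerns the fitted densities.

THEOREM 2. *Consider model* (a) *or* (b) *with $|\beta^*|_1\le R$ and $n\ge3$. Use the prior of Section 3 with $m=\lceil A\sqrt n(\ln n)^2\rceil$, where $A\ge1$. There is a constant $C$, depending only on the model, $R$ and $A$, such that*

$$E^*\pi[d(p,p^*)>\varepsilon\mid D^n]\le e^{2-n\varepsilon^2/8}$$

*in each of the following cases:*

(i) $\varepsilon\ge Cn^{-1/4}(\ln n)\{\ln(Kn)\}^{1/2}$;

(ii) $Exx^T\succeq\kappa I$ *with $\kappa>0$, and for some $1\le r\le K$,*

$$\varepsilon\ge C\big[\Delta(r)+\{r/(\kappa n)\}^{1/2}(\ln n)^2\ln(Kn)\big].$$

If $A$ is large enough, this $m$ satisfies (4). For this prior, $\ln(1/\min\mu)\le m\ln(2/q)+C\sum_i(1+|y^{(i)}|)$. Also, $\sum_i|y^{(i)}|\le n^2$ with probability $1-O(1/n)$, by Markov's inequality. Together with (2), this gives a guarantee for the output of the algorithm.

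COROLLARY 1. *In the setting of Theorem 2, let $A$ be a sufficiently large constant and let $K\le n^\alpha$ for a fixed $\alpha$. Run the Gibbs sampler from any point for $C\sqrt n(\ln n)^4$ steps, with $C$ sufficiently large. Whenever $\sum_i|y^{(i)}|\le n^2$, the output is within $1/n$ of the posterior in total variation. With probability $1-O(1/n)$ over the data and the chain, its density $p$ satisfies*

$$d(p,p^*)\le Cn^{-1/4}(\ln n)^{3/2}.$$

*If also $Exx^T\succeq\kappa I$ and $\Delta(r)\le C'e^{-c'r}$ for all $r$, with fixed positive $\kappa,C',c'$, then this bound can be replaced by $Cn^{-1/2}(\ln n)^{7/2}$.*

REMARK 1 (*The rates*). In normal regression with $K=n^\alpha$, $\alpha\ge1$, no estimator improves on the order $(\ln K/n)^{1/4}$ uniformly over bounded designs and the $\ell_1$ ball [23]. The first rate is therefore optimal there up to logarithms. The second is the near finite-dimensional rate of [13]. Jiang obtains it without an eigenvalue condition, but with no computational guarantee. We use the eigenvalue condition only for this rate, and never for mixing.

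REMARK 2 (*The cost*). The total cost in Corollary 1 is $O(Kn^{3/2}\ln^4n)$ evaluations of $f$. On average each piece is updated only $O(\ln^2n)$ times.

**5. General sums of small effects.** We call (1) a *system of size $m$ and radius $\rho$* if each $\xi_k$ ranges over a finite set, the weights $\nu_k$ are positive, and the $v_k$ are arbitrary maps into the ball of radius $\rho$ in $\mathbb R^n$. For a function $g$ of $\xi$, put

$$Q(g)=\sum_{k=1}^m\operatorname{Var}E(g\mid\xi_k)+\|\operatorname{Cov}(g,S)\|^2 .$$

THEOREM 3 (Fast mixing for small effects). *There is a universal $c_0>0$ with the following property. Let $L\ge\max\{2,\ln m\}$, and let $\mu$ be a system of size $m$ and radius $\rho$, where $\rho^2\le c_0L^{-3}$. Then:*

(i) $Q(g)\le(1+1/L)\operatorname{Var}g$ *for every $g$;*

(ii) $\Gamma(\mu)\le e^3$.

Part (i) has two consequences that will be used repeatedly. For any functions $w_k$,

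$$\operatorname{Cov}(S)\preceq(1+1/L)I,\qquad\operatorname{Var}\sum_kw_k(\xi_k)\le(1+1/L)\sum_k\operatorname{Var}w_k(\xi_k). \tag{5}$$

For the first, take $g=e^TS$ with $\|e\|=1$ and note that $(\operatorname{Var}g)^2\le Q(g)$. For the second, take $g=\sum w_k$ and note that $(\operatorname{Var}g)^2\le Q(g)\sum\operatorname{Var}w_k$, by the Cauchy–Schwarz inequality.

REMARK 3 (*Ordinary product priors*). The sites may be the regression coefficients themselves. Consider normal regression with unit variance and columns of length at most $\sqrt n$, where $K\ge8$. Theorem 3 applies to any prior with independent, finitely valued coefficients satisfying $|\beta_j|\le\{c_0/(n\ln^3K)\}^{1/2}$, however collinear the columns are.

One might expect a small constant radius to be enough. It is not.

THEOREM 4 (A logarithm is necessary). *There is a universal $c>0$ such that, for all $m\ge1$ and $0<\rho\le1$, some system of size $m$ and radius $\rho$, with two values per site, has relaxation time at least*

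$$\exp\{c\,m\,e^{-2\pi^2/\rho^2}-1\}.$$

For fixed $\rho$ this is exponential in $m$. For $\rho^2=4\pi^2/\ln m$ and large $m$ it equals $e^{c\sqrt m-1}$. The critical order of $\rho^2$ therefore lies between $(\ln m)^{-3}$ and $(\ln m)^{-1}$.

**6. Binary graphical models.** Theorem 3 can be combined with the usual spectral condition on the attractive part of an Ising model. Let

$$\mu(\sigma)\propto\exp\{\tfrac12\sigma^T(J_+-J_-)\sigma+h^T\sigma\},\qquad\sigma\in\{-1,1\}^m .$$

COROLLARY 2. *Let $0<\eta\le1$ and $L=\max\{2/\eta,\ln m\}$. Suppose that $0\preceq J_+\preceq(1-\eta)I$, $J_-\succeq0$ and $\max_k(J_-)_{kk}\le c_0L^{-3}$. Then $\Gamma(\mu)\le2e^3/\eta$ for every $h\in\mathbb R^m$.*

The rank of $J_-$ is arbitrary, and for fixed $\eta$ its norm may be of order $m/\ln^3m$. By (2), for fixed $\eta$ and polynomially bounded fields, the mixing time is $O(m\ln m)$.

**7. Proofs.** We use the Bakry–Émery inequalities [4]. They state that if a random vector has density $e^{-V}$ with $\nabla^2V\succeq aI$ and $a>0$, then $\operatorname{Var}F\le a^{-1}E\|\nabla F\|^2$ and, for $F>0$, $\operatorname{Ent}F\le(2a)^{-1}E(\|\nabla F\|^2/F)$. We also use the variational inequality $EgF\le\operatorname{Ent}g+\ln Ee^F$, valid for $g\ge0$ with $Eg=1$. The following proposition is a form of the argument in [5].

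PROPOSITION 1. *Let $(\xi,Y)$ have joint density proportional to $\mu_0(\xi)\exp\{Y^TW(\xi)-U(Y)\}$, where $\mu_0$ is positive on a finite product space, $U\in C^2$ and $\nabla^2U\succeq uI$. Suppose that $\operatorname{Cov}(W\mid Y=y)\preceq\lambda I$ for all $y$, where $\lambda<u$.*

(i) *If $P(\xi,Y)$ is a polynomial in $Y$, then*

$$\operatorname{Var}P\le\frac{u+\lambda}{u-\lambda}E\operatorname{Var}(P\mid Y)+\frac2{u-\lambda}E\|\nabla_YP\|^2 .$$

(ii) *If every conditional law of $\xi$ given $Y$ has $\Gamma\le\Gamma_0$, then the marginal law of $\xi$ has $\Gamma\le u\Gamma_0/(u-\lambda)$.*

PROOF. The negative log density of $Y$ has Hessian $\nabla^2U-\operatorname{Cov}(W\mid Y)\succeq(u-\lambda)I$. Also

$$\nabla E(P\mid Y)=E(\nabla_YP\mid Y)+\operatorname{Cov}(P,W\mid Y),$$

and the last vector has squared length at most $\lambda\operatorname{Var}(P\mid Y)$. Part (i) follows from $\operatorname{Var}P=E\operatorname{Var}(P\mid Y)+\operatorname{Var}E(P\mid Y)$.

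For (ii), take $g(\xi)>0$ and put $\bar g=E(g\mid Y)$. Tilting a conditional law by $e^{t^TW}$ gives another conditional law. Hence the centered conditional log moment generating function of $W$ is at most $\lambda\|t\|^2/2$. The variational inequality then gives

$$\|\nabla\bar g\|^2=\|\operatorname{Cov}(g,W\mid Y)\|^2\le2\lambda\,\bar g\operatorname{Ent}(g\mid Y).$$

Therefore $\operatorname{Ent}g=E\operatorname{Ent}(g\mid Y)+\operatorname{Ent}\bar g\le\frac u{u-\lambda}E\operatorname{Ent}(g\mid Y)$. Finally, $E\operatorname{Ent}(g\mid\xi_{-k},Y)\le E\operatorname{Ent}(g\mid\xi_{-k})$. □

PROOF OF THEOREM 3. Fix $L\ge2$. Call a system *good* if it satisfies (i). Call it *admissible* if

$$m\le e^L\qquad\text{and}\qquad\rho^2\le e\,c_0L^{-3}m^{-1/L}.$$

The systems in the theorem are admissible. We will show by induction on $m$ that all admissible systems are good, provided that $c_0\le1$ is small enough. The factor $m^{-1/L}$ allows smaller systems a slightly larger radius, which is needed in Step 2.

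Multiplying $\mu$ by $e^{y^TS}$ changes only the weights. Conditioning on some sites gives a system on the remaining sites, with the same vectors and new weights. Both operations preserve admissibility. A system of size 1 is good whenever $\rho^2\le1/L$, because then $Q(g)\le(1+\rho^2)\operatorname{Var}g$. This starts the induction.

In Steps 1–4, *$\mu$ is an admissible and good system of size $m$, and all admissible systems of smaller size are good.* We show that for $m\ge2$ it then satisfies (i) with $1/(2L)$ in place of $1/L$. Step 5 removes the assumption that $\mu$ is good.

*Step 1. Conditioning on sites.* This is the local-to-global argument (see [3]). Let $P$ be any square integrable random variable defined jointly with $\xi$. For a good system of size $i\ge2$, applying (i) to $E(P\mid\xi)$ gives

$$\frac1i\sum_kE\operatorname{Var}(P\mid\xi_k)\ge\Big(1-\frac{1+1/L}i\Big)\operatorname{Var}P=\frac{i-1}i\Big(1-\frac1{L(i-1)}\Big)\operatorname{Var}P .$$

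We apply this successively with $i=m,m-1,\ldots,j+1$. Since $\prod_{i<m}\{1-1/(Li)\}\ge e^{-2(1+L)/L}\ge e^{-3}$, we obtain, for $1\le j\le m$,

$$\operatorname{Var}P\le e^3\,\frac mj\operatorname*{Ave}_{|I|=j}E\operatorname{Var}(P\mid\xi_{-I}). \tag{6}$$

The average is over sets $I$ of $j$ sites, and $\xi_{-I}$ denotes the coordinates outside $I$. For $j=1$ this reads $\operatorname{Var}P\le e^3\sum_kE\operatorname{Var}(P\mid\xi_{-k})$.

*Step 2. A joint Poincaré inequality.* Let $X=S+\sqrt{2L}\,Z$, where $Z$ is standard normal and independent of $\xi$. Put $C_1=3e^6$ and $B^2=24e^3L$. We claim that every $P(\xi,X)$ that is polynomial in $X$ satisfies

$$\operatorname{Var}P\le C_1\sum_kE\operatorname{Var}(P\mid\xi_{-k},X)+B^2E\|\nabla_XP\|^2 . \tag{7}$$

Let $j=\max\{1,\lfloor m/2\rfloor\}$, so that $j\ge m/3$, and let $t=1/(2L)$. Fix $I$ with $|I|=j$ and condition on $\xi_{-I}$. The density of $(\xi_I,X)$ is proportional to

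$$\exp\{-(1+t)\|S\|^2/2+tX^TS-t\|X\|^2/2\}\prod_{k\in I}\nu_k(\xi_k).$$

Given $X$ as well, $\xi_I$ is a system of size $j$ with vectors $\sqrt{1+t}\,v_k$. If $m\ge2$, this system is smaller than $\mu$, and it is admissible because $1+t\le2^{1/L}\le(m/j)^{1/L}$. If $m=1$, it has one site and squared radius at most $1/L$. In both cases it is good and satisfies (6).

The argument for (5) gives $\operatorname{Cov}(tS\mid X,\xi_{-I})\preceq\frac32t^2I\preceq\frac t2I$. Apply Proposition 1(i) with $u=t$ and $\lambda=t/2$, and then the single-site case of (6). This gives

$$E\operatorname{Var}(P\mid\xi_{-I})\le3e^3\sum_{k\in I}E\operatorname{Var}(P\mid\xi_{-k},X)+8L\,E\|\nabla_XP\|^2 .$$

Substituting this in (6) for $\mu$ proves (7).

From now on let $m\ge2$. Then (7) also applies to the system obtained by conditioning on $\xi_k=a$. In particular, for polynomials $P$ in $X$ alone,

$$\operatorname{Var}(P\mid\xi_k=a)\le B^2E(\|\nabla P\|^2\mid\xi_k=a). \tag{8}$$

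*Step 3. Derivatives of all orders.* Let $E_y$ denote expectation under the law proportional to $\mu e^{-y^TS}$. For a function $F$ of $y$, let $\mathcal T_jF=\nabla^jF(0)/j!$, a symmetric tensor of order $j$. Given a function $g(\xi)$, put

$$H_j(k,a)=\mathcal T_j\{E_y(g\mid\xi_k=a)-E_yg\}.$$

We claim that, for all $j\ge1$,

$$\|\mathcal T_jE_y(g\mid\xi_k=a)\|^2\le B^{2j}\operatorname{Var}(g\mid\xi_k=a), \tag{9}$$

$$\sum_kE\|H_j(k,\xi_k)\|^2\le C_1(j+1)B^{2j}\operatorname{Var}g . \tag{10}$$

The essential feature of (10) is that no factor $m$ or $n$ appears. Both bounds come from iterating a Poincaré inequality along derivatives of mean zero, a device familiar from higher order concentration [11].

Define the tensor-valued Appell polynomials

$$A_j(x)=\mathcal T_j\frac{e^{-y^Tx}}{Ee^{-y^TX}},\qquad A_j^{k,a}(x)=\mathcal T_j\frac{e^{-y^Tx}}{E(e^{-y^TX}\mid\xi_k=a)} .$$

Because $Z$ is independent of $\xi$, tilting by $e^{-y^TX}$ and by $e^{-y^TS}$ have the same effect on $\xi$. Hence

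$$\mathcal T_jE_yg=E\{gA_j(X)\},\qquad\mathcal T_jE_y(g\mid\xi_k=a)=E\{gA_j^{k,a}(X)\mid\xi_k=a\}. \tag{11}$$

Taking $g=1$ shows that for $j\ge1$ each polynomial has mean zero under the corresponding law. For $j=0$ both equal 1.

For a symmetric tensor $T$ of order $j$, let $T^i$ be the tensor obtained by fixing one index at $i$, so that $\sum_i\|T^i\|^2=\|T\|^2$. Since $\partial_{x_i}e^{-y^Tx}=-y_ie^{-y^Tx}$, we have $\partial_i\langle T,A_j\rangle=-\langle T^i,A_{j-1}\rangle$, and likewise for $A_j^{k,a}$. Induction on $j$ using (8) gives

$$E\{\langle T,A_j^{k,a}(X)\rangle^2\mid\xi_k=a\}\le B^{2j}\|T\|^2,\qquad j\ge0. \tag{12}$$

Now (9) follows from (11), (12) and the Cauchy–Schwarz inequality.

For (10), take a family $T=(T_{k,a})$ of symmetric tensors of order $j\ge0$. Write $[T]^2=\sum_kE\|T_{k,\xi_k}\|^2$, and put

$$P_T=\sum_k\langle T_{k,\xi_k},A_j^{k,\xi_k}(X)\rangle-\sum_k\langle ET_{k,\xi_k},A_j(X)\rangle .$$

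Then $EP_T=0$. When $\xi_{-k}$ and $X$ are fixed, only the $k$th term of the first sum varies. So (12) gives

$$\sum_kE\operatorname{Var}(P_T\mid\xi_{-k},X)\le B^{2j}[T]^2 .$$

Moreover, $\nabla_XP_T=0$ if $j=0$. If $j\ge1$, then $\partial_iP_T=-P_{T^i}$ and $\sum_i[T^i]^2=[T]^2$. Induction on $j$ using (7) therefore yields $EP_T^2\le C_1(j+1)B^{2j}[T]^2$. By (11),

$$\operatorname{Cov}(g,P_T)=\sum_kE\langle T_{k,\xi_k},H_j(k,\xi_k)\rangle .$$

Choosing $T_{k,a}=H_j(k,a)$ and applying the Cauchy–Schwarz inequality proves (10).

*Step 4. Improving the constant.* Project $g$ orthogonally onto the additive functions $\sum_kg_k(\xi_k)$. This leaves $Q(g)$ unchanged and does not increase the variance. We may therefore assume that $g=\sum_kg_k(\xi_k)$ and $\operatorname{Var}g=1$. Put $z=\operatorname{Cov}(g,S)$ and $\bar g_k=E(g\mid\xi_k)$, and note that $\mathcal T_1E_yg=-z$.

Let $F_k(y)$ be the mean of $\sum_{l\ne k}g_l$ under the law proportional to $\exp\{-\|y+\sum_{l\ne k}v_l\|^2/2\}\prod_{l\ne k}\nu_l$. Site $k$ acts on the others only by shifting their sum, so

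$$E_y(g\mid\xi_k=a)=g_k(a)+F_k(v_k(a)+y). \tag{13}$$

Define $\zeta_k=F_k(v_k)+z^Tv_k$, a function of $\xi_k$. Then $g_k=\bar g_k+z^Tv_k-\zeta_k$. Since $\sum_k\operatorname{Cov}(\bar g_k,z^Tv_k)=\operatorname{Cov}(g,z^TS)=\|z\|^2$, we obtain

$$1=\sum_k\operatorname{Cov}(\bar g_k,g_k)=Q(g)-\sum_k\operatorname{Cov}(\bar g_k,\zeta_k). \tag{14}$$

It remains to show that $\sum_k\operatorname{Var}\zeta_k$ is small.

Fix two values $a,a'$ of $\xi_k$. Put $w=v_k(a')-v_k(a)$, so that $\|w\|\le2\rho$, and let

$$\phi(t)=F_k(v_k(a)+tw)+t\,z^Tw .$$

Then $\zeta_k(a')-\zeta_k(a)=\phi(1)-\phi(0)$. By (13), $\phi'(0)=\langle H_1(k,a),w\rangle$ and, for $j\ge1$,

$$\phi^{(j)}(1)-\phi^{(j)}(0)=j!\,\langle H_j(k,a')-H_j(k,a),w^{\otimes j}\rangle . \tag{15}$$

Let $M_j=\max_{[0,1]}|\phi^{(j)}|$. Clearly $|\phi(1)-\phi(0)|\le|\phi'(0)|+M_2$. By the mean value theorem, $\phi^{(j+1)}$ takes the value (15) somewhere in $[0,1]$. Hence $M_{j+1}\le|\phi^{(j)}(1)-\phi^{(j)}(0)|+M_{j+2}$. With $J=\lceil3L\rceil\le4L$, these inequalities combine to give

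$$|\phi(1)-\phi(0)|\le|\phi'(0)|+\sum_{j=1}^{J-2}|\phi^{(j)}(1)-\phi^{(j)}(0)|+M_J . \tag{16}$$

Put $\theta=2\rho B$. Admissibility gives $(\theta L)^2\le96e^4c_0$, so we may assume that $\theta J\le1/6$. Let $s_{k,a}^2=\operatorname{Var}(g\mid\xi_k=a)$. By (9), the Taylor coefficient of $\phi$ at 0 of order $j\ge2$ is at most $\theta^js_{k,a}$ in absolute value. Since $\phi$ is real analytic on $\mathbb R$ and $\theta<1$, its Taylor series represents it on $[0,1]$. Therefore

$$M_J\le J!\,\theta^J(1-\theta)^{-J-1}s_{k,a}\le2(2\theta J)^Js_{k,a}\le2e^{-3L}s_{k,a}.$$

Now let $a,a'$ be independent copies of $\xi_k$. Apply Minkowski's inequality to (16), for the norm $\{\sum_kE(\cdot)^2\}^{1/2}$. Using (10), (15) and $Es_{k,\xi_k}^2\le1$, we get

$$\Big(\sum_k\operatorname{Var}\zeta_k\Big)^{1/2}\le3\sum_{j=1}^{J-2}\sqrt{C_1(j+1)}\;j!\,\theta^j+2\sqrt m\,e^{-3L}.$$

Since $j!\,\theta^j\le6^{1-j}\theta$ for $j\le J$, the first term is at most a universal constant times $\theta$. We fix $c_0$ so small that this is at most $1/(8L)$. The second term is at most $2e^{-5L/2}\le1/(8L)$. Because $\mu$ is good, $Q(g)\le3/2$, and (14) gives

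$$Q(g)\le1+\frac{\sqrt{Q(g)}}{4L}\le1+\frac1{2L}.$$

*Step 5. Closing the induction.* Suppose that all admissible systems of size less than $m$ are good. Let $\mu$ be admissible of size $m\ge2$, with more than one state. Replace each $v_k$ by $tv_k$, where $0\le t\le1$. The resulting system is admissible. Let $\Lambda(t)$ be its maximum of $Q(g)/\operatorname{Var}g$ over nonconstant $g$.

The state space is finite and all probabilities are positive, so $\Lambda$ is continuous. At $t=0$ the sites are independent, so $\Lambda(0)\le1$. By Step 4, $\Lambda$ takes no value in the interval $(1+1/(2L),\,1+1/L]$. Hence $\Lambda(1)\le1+1/(2L)$. This completes the induction and proves (i).

*Step 6. Entropy.* We use the passage from variance to entropy of Anari et al. [1]. Let $g>0$ and $Eg=1$, and put $\bar g_k=E(g\mid\xi_k)$ and $\omega=(1+1/L)^{-1}$. Define

$$\psi(t)=\ln E\prod_k(1-t+t\bar g_k)^\omega,\qquad w_k=\frac{\bar g_k-1}{1-t+t\bar g_k},\qquad0\le t\le1.$$

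Tilting $\mu$ by this product changes only its weights, so (5) holds for the tilted law. With moments taken under that law,

$$\psi''(t)=\omega^2\operatorname{Var}\sum_kw_k-\omega\sum_kEw_k^2\le0 .$$

Since $\psi(0)=\psi'(0)=0$, we have $\psi(1)\le0$. The variational inequality with $F=\omega\sum_k\ln\bar g_k$ now gives

$$\sum_k\operatorname{Ent}\bar g_k\le(1+1/L)\operatorname{Ent}g .$$

The same holds after conditioning on sites. Entropy obeys the same chain rule as variance, so the calculation in Step 1 applies to it. Its case $j=1$ is (ii). □

PROOF OF COROLLARY 2. Write $J_-=V^TV$, and let $v_k$ be $\sigma_k$ times the $k$th column of $V$. Let $\mu_0$ be the model with $J_+$ removed. In Proposition 1 take $W=J_+^{1/2}\sigma$ and $U(y)=\|y\|^2/2$. The marginal law of $\sigma$ is $\mu$, and Theorem 3 applies to each conditional law. By (5), $\operatorname{Cov}(\sigma\mid Y)\preceq(1+\eta/2)I$. So Proposition 1(ii) applies with $u=1$ and $\lambda=1-\eta/2$. □

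To treat a GLM, we write its likelihood approximately as a normal mixture with a strongly log-concave mixing function.

LEMMA 1. *Let $b$ be real analytic on $\mathbb R$ with $b''>0$, and let $R>0$. There are $a_0,c_1,s_0>0$ such that, for each $0<s\le s_0$, some $V\in C^2(\mathbb R)$ with $V''\ge a_0$ satisfies*

$$|b(h)+\ln Ee^{-V(h+sZ)}|\le e^{-c_1/s^2}\qquad\text{for }|h|\le R,$$

*where $Z\sim N(0,1)$.*

PROOF. Let $w=e^{-b}$ and $I=[-R-1,R+1]$. By analyticity there is $M\ge1$ such that $|w^{(j)}|\le M^{j+1}j!$ on $I$ for all $j$. Put $N=\lfloor1/(4M^2s^2)\rfloor$ and

$$w_t=\sum_{j=0}^N\frac{(-t/2)^j}{j!}\,w^{(2j)},\qquad0\le t\le s^2 .$$

On $I$, the $j$th term and its first two derivatives are bounded by $M^3(2j+2)^2(M^2s^2j)^j$, and $M^2s^2j\le1/4$. It follows that $w_t-w=O(s^2)$ in $C^2(I)$, and that

$$\partial_tw_t+\tfrac12w_t''=\frac{(-t/2)^N}{2\,N!}\,w^{(2N+2)}=O(N^24^{-N}).$$

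Define $V=-\ln w_{s^2}$ on $I$, and extend it by its second order Taylor polynomials at the endpoints. For small $s$ we have $V''\ge a_0:=\frac12\min_Ib''$, and $e^{-V}$ is bounded uniformly in $s$.

Apply Itô's formula to $w_t$ along a Brownian motion started at $h$, stopped at time $s^2$ or on leaving $I$. It leaves $I$ by time $s^2$ with probability at most $2e^{-1/(2s^2)}$. Hence

$$Ee^{-V(h+sZ)}=w(h)+O\big(N^24^{-N}+e^{-1/(2s^2)}\big).$$

Since $w$ is bounded below on $I$, the lemma follows. □

PROOF OF THEOREM 1. Put $h_i=x^{(i)T}\beta\in[-R,R]$. In model (a), the factors $e^{y^{(i)}h_i}$ are products over $k$. In both models the posterior therefore has the form

$$\mu(\xi)\propto\prod_k\nu_k(\xi_k)\prod_ie^{-b_i(h_i)},$$

where each $b_i$ is one of at most two fixed functions covered by Lemma 1. Use common constants $a_0,c_1,s_0$ for them. Put $s^2=c_2/\ln m$ and $L=2/(a_0s^2)$. Choose $c_2$ so small that $s\le s_0$, $L\ge2\ln m$ and $e^{-c_1/s^2}\le m^{-2}$. By (4), $m^{-2}\le1/n$.

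Let $\tilde\mu$ be the law obtained by replacing $e^{-b_i(h_i)}$ with $Ee^{-V_i(h_i+sZ)}$. Then $e^{-2}\le\mu/\tilde\mu\le e^2$. Define $v_k=(\tau x^{(i)T}\xi_k/s)_{i=1}^n$, so that $S=(h_i/s)_{i=1}^n$. The law $\tilde\mu$ is the $\xi$-marginal of the density proportional to

$$e^{-\|S\|^2/2}\exp\{Y^TS-U(Y)\}\prod_k\nu_k(\xi_k),\qquad U(Y)=\|Y\|^2/2+\sum_iV_i(sY_i).$$

Here $\nabla^2U\succeq(1+2/L)I$. Given $Y$, we have a system with $\rho^2=nR^2/(m^2s^2)$. This is at most $c_0L^{-3}$ when the constant in (4) is large enough. Theorem 3, (5) and Proposition 1(ii) give $\Gamma(\tilde\mu)\le e^3(L+2)$.

It remains to apply the Holley–Stroock perturbation argument (see [4]). The quantity $\operatorname{Ent}g$ is the infimum over constants $t>0$ of $E\{g\ln(g/t)-g+t\}$. The quantity $E\operatorname{Ent}(g\mid\xi_{-k})$ is the same infimum over positive functions $t$ of $\xi_{-k}$. The integrand is nonnegative, so passing from $\tilde\mu$ to $\mu$ changes each by a factor of at most $e^2$. Thus $\Gamma(\mu)\le e^7(L+2)$. □

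PROOF OF THEOREM 2. Write $\|\beta\|_x^2=E(x^T\beta)^2$. For $|\beta|_1\le R$,

$$d(p_\beta,p^*)\ge c\|\beta-\beta^*\|_x,\qquad E^*(p^*/p_\beta)\le1+C\|\beta-\beta^*\|_x^2 . \tag{17}$$

In model (a), this follows from the identities

$$\int\sqrt{f(y,h)f(y,h^*)}=e^{b((h+h^*)/2)-b(h)/2-b(h^*)/2},\qquad\int\frac{f(y,h^*)^2}{f(y,h)}=e^{b(2h^*-h)-2b(h^*)+b(h)},$$

since $b''$ is bounded above and away from zero on $[-3R,3R]$. In model (b), it holds because on $[-R,R]$ the function $\Phi$ is bi-Lipschitz and bounded away from 0 and 1.

*An approximating point.* We use Maurey's sampling argument [22]. Let $\gamma$ index the $r$ largest $|\beta_j^*|$, with $r=K$ in case (i). For $j\in\gamma$, write $|\beta_j^*|/\tau=n_j+t_j$, where $n_j$ is an integer and $0\le t_j<1$. Put $t=\lceil\sum_jt_j\rceil\le\min\{r,m\}$.

Take $n_j$ pieces equal to $\operatorname{sign}(\beta_j^*)e_j$ for each $j\in\gamma$. Add $t$ independent pieces, each equal to $\operatorname{sign}(\beta_j^*)e_j$ with probability $t_j/t$ and to zero otherwise. This uses at most $m$ pieces. The resulting coefficient vector is unbiased for the restriction of $\beta^*$ to $\gamma$, with mean squared error at most $t\tau^2$ in $\|\cdot\|_x$. Some outcome $\beta^0$ therefore satisfies

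$$a:=\|\beta^0-\beta^*\|_x\le\tau\sqrt{\min\{r,m\}}+\Delta(r).$$

*Prior ratios.* Let the vector $N$ count the pieces of each of the $2K$ nonzero types, and let $N^0$ be the counts just constructed. Then

$$\pi(N)\propto\frac{q^{|N|_1}}{(m-|N|_1)!\prod_uN_u!}.$$

Adding a piece multiplies this by at most $qm=(2K)^{-2}$, and removing one multiplies it by at most $m/q$. We can pass from $N^0$ to $N$ by $D_N=\sum_u(N_u^0-N_u)_+$ removals followed by additions. Hence

$$\{\pi(N)/\pi(N^0)\}^{1/2}\le(2K)^{-|N-N^0|_1}q^{-D_N}.$$

Also $\sum_N(2K)^{-|N-N^0|_1}\le\{1+2/(2K-1)\}^{2K}\le e^4$.

*The posterior.* Let $\ell_N$ be the likelihood ratio of $N$ against $p^*$, and let $d_N$ be the corresponding Hellinger distance. Since $\min\{1,x\}\le x^{1/4}$,

$$\pi[d>\varepsilon\mid D^n]\le\Big[\sum_{N:d_N>\varepsilon}\{\ell_N\pi(N)/\pi(N^0)\}^{1/2}\Big]^{1/2}\ell_{N^0}^{-1/4}.$$

We have $E^*\ell_N^{1/2}\le e^{-nd_N^2/2}$. By (17), $E^*\ell_{N^0}^{-1/2}\le e^{Cna^2}$. The Cauchy–Schwarz inequality then gives the stated bound, provided that

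$$D_N\ln(1/q)+Cna^2\le nd_N^2/4\qquad\text{whenever }d_N>\varepsilon. \tag{18}$$

Note that $\ln(1/q)\le C\ln(Kn)$. In case (i), (18) follows from $D_N\le m$ and $a^2\le R^2/m$.

In case (ii), let $\beta$ be the coefficient vector of $N$. Since $N^0$ is supported on $\gamma$ and contains no two opposite pieces,

$$\tau D_N\le\sum_{j\in\gamma}|\beta_j-\beta_j^0|\le\sqrt{r/\kappa}\,\|\beta-\beta^0\|_x\le C\sqrt{r/\kappa}\,(d_N+a).$$

Also $\kappa\le1$ and $a\le R\sqrt{r/n}+\Delta(r)$. If the constant in (ii) is large, then both $a$ and $n^{-1}m\sqrt{r/\kappa}\ln(Kn)$ are small multiples of $\varepsilon$, and (18) follows. □

PROOF OF THEOREM 4. Let $N$ be the smallest odd integer with $N\ge36e^{\pi^2/\rho^2}$. It suffices to obtain relaxation time at least $\exp\{m/(8N^2)-1\}$. This is trivial if $m<4(N+1)$. Otherwise let $n=4l^2$, where $l$ is the largest integer with $4l^2(N+1)\le m$. Then $n/N\ge m/(8N^2)$.

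All sites take the values $\pm1$ with equal weights. For each $i\le n$, use $N$ sites with vectors $\pm\rho e_i$. Use $n$ further sites with vectors $\pm\rho n^{-1/2}(1,\ldots,1)^T$, and let $T$ be the sum of their signs. Any remaining sites have vector 0. Summing out the first group gives

$$\mu(T=t)\propto\binom n{(n+t)/2}\,G(\rho t/\sqrt n)^n,\qquad G(u)=\int_{\mathbb R}\cos(u\omega)\cos^N(\rho\omega)\,e^{-\omega^2/2}\,d\omega .$$

Here $G/(2\pi)$ is the density of a standard normal variable plus $\rho$ times a sum of $N$ random signs. In particular, $0<G\le\sqrt{2\pi}$.

The function $\cos^N(\rho\omega)\{\cos(\rho\omega)-1\}$ is at least $-1/N$ everywhere, because $N$ is odd. It is at least $1/2$ when $\pi-N^{-1/2}\le\rho|\omega|\le\pi$. Hence

$$G(\rho)-G(0)\ge N^{-1/2}e^{-\pi^2/(2\rho^2)}-\sqrt{2\pi}/N\ge\sqrt{2\pi}/N,$$

and so $G(0)/G(\rho)\le1-1/N$. Since $\binom n{n/2}\le(1+1/l)^l\binom n{n/2+l}$, it follows that

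$$\mu(T=0)\le e^{1-n/N}\mu(T=\sqrt n).$$

Take $g=\operatorname{sign}T$. By symmetry, $\operatorname{Var}g=\mu(T\ne0)$. Every single-site change that alters $g$ starts or ends at $T=0$. Therefore $\sum_kE\operatorname{Var}(g\mid\xi_{-k})\le n\,\mu(T=0)$, and the relaxation time is at least $e^{n/N-1}$. □

**8. Discussion.** In the models considered here, collinearity does not slow the Gibbs sampler once each piece of the prior is below the noise level by a power of a logarithm. The total signal can be far above the noise level. This leaves room for a variable selection prior with both a computational and a statistical guarantee when only bounded covariates and an $\ell_1$ bound are assumed.

The obstruction in Theorem 4 is arithmetic. A lattice smoothed by normal noise retains an exponentially small ripple, as in the theory of the smoothing parameter [19], and many such ripples can add up to a barrier. The remainder $M_J$ in (16) is what controls this effect in the proof of Theorem 3. We expect that $\rho^2\le c/\ln m$ is the sharp condition, but we have not proved it.

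The GLM results have further limits. The constants depend on the known bound $R$. Unknown dispersion is not covered. Neither is exponential regression with the log link, because its curvature is not bounded above and below uniformly in the response. Finally, the near finite-dimensional rate is obtained only under an eigenvalue condition, and we make no claim that it can be reached in polynomial time for every design.

## REFERENCES

[1] ANARI, N., JAIN, V., KOEHLER, F., PHAM, H. T. and VUONG, T.-D. (2022). Entropic independence: Optimal mixing of down-up random walks. In *Proc. STOC*.

[2] ANARI, N., KOEHLER, F. and VUONG, T.-D. (2024). Trickle-down in localization schemes and applications. In *Proc. STOC*.

[3] ANARI, N., LIU, K. and OVEIS GHARAN, S. (2020). Spectral independence in high-dimensional expanders and applications to the hardcore model. In *Proc. FOCS*.

[4] BAKRY, D., GENTIL, I. and LEDOUX, M. (2014). *Analysis and Geometry of Markov Diffusion Operators*. Springer.

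[5] BAUERSCHMIDT, R. and BODINEAU, T. (2019). A very simple proof of the LSI for high temperature spin systems. *J. Funct. Anal.* **276** 2582–2588.

[6] BÜHLMANN, P. (2006). Boosting for high-dimensional linear models. *Ann. Statist.* **34** 559–583.

[7] CASTILLO, I., SCHMIDT-HIEBER, J. and VAN DER VAART, A. (2015). Bayesian linear regression with sparse priors. *Ann. Statist.* **43** 1986–2018.

[8] CHIPMAN, H. A., GEORGE, E. I. and MCCULLOCH, R. E. (2010). BART: Bayesian additive regression trees. *Ann. Appl. Stat.* **4** 266–298.

[9] ELDAN, R., KOEHLER, F. and ZEITOUNI, O. (2022). A spectral condition for spectral gap: Fast mixing in high-temperature Ising models. *Probab. Theory Related Fields* **182** 1035–1051.

[10] GÖBEL, A., JENSSEN, M., MICHELEN, M., PAPPIK, M., PERKINS, W. and SCHILLER, L. (2026). A simple proof of rapid mixing on random regular graphs beyond uniqueness. arXiv:2606.27545.

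[11] GÖTZE, F. and SAMBALE, H. (2019). Higher order concentration in presence of Poincaré-type inequalities. In *High Dimensional Probability VIII*. Birkhäuser.

[12] JEONG, S. and GHOSAL, S. (2021). Posterior contraction in sparse generalized linear models. *Biometrika* **108** 367–379.

[13] JIANG, W. (2007). Bayesian variable selection for high dimensional generalized linear models: Convergence rates of the fitted densities. *Ann. Statist.* **35** 1487–1511.

[14] KOEHLER, F., LEE, H. and RISTESKI, A. (2022). Sampling approximately low-rank Ising models: MCMC meets variational methods. In *Proc. COLT*.

[15] KONDRATIEV, Y., KUNA, T. and OHLERICH, N. (2013). Spectral gap for Glauber type dynamics for a special class of potentials. *Electron. J. Probab.* **18**.

[16] KUMAR, S., SARKAR, P., TIAN, K. and ZHU, Y. (2025). Spike-and-slab posterior sampling in high dimensions. arXiv:2503.02798.

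[17] KUMAR, S., SARKAR, P., TIAN, K. and ZHU, Y. (2026). High-magnetization sampling at low temperatures: Ising models and Bayesian sparse linear regression. arXiv:2609.08873.

[18] MCDONALD, C. and BARRON, A. R. (2024). Rapid Bayesian computation and estimation for neural networks via log-concave coupling. arXiv:2411.17667.

[19] MICCIANCIO, D. and REGEV, O. (2007). Worst-case to average-case reductions based on Gaussian measures. *SIAM J. Comput.* **37** 267–302.

[20] MIKULINCER, D. and SOHN, Y. (2025). Fast mixing in Ising models with a negative spectral outlier via Gaussian approximation. Preprint.

[21] MONTANARI, A. and WU, Y. (2024). Provably efficient posterior sampling for sparse linear regression via measure decomposition. Preprint.

[22] PISIER, G. (1981). Remarques sur un résultat non publié de B. Maurey. In *Séminaire d'Analyse Fonctionnelle 1980–1981*. École Polytechnique.

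[23] TSYBAKOV, A. B. (2003). Optimal rates of aggregation. In *Proc. COLT*.

[24] WANG, S. (2024). Uniform log-Sobolev inequalities for mean field particles with flat-convex energy. Preprint.

[25] YANG, Y., WAINWRIGHT, M. J. and JORDAN, M. I. (2016). On the computational complexity of high-dimensional Bayesian variable selection. *Ann. Statist.* **44** 2497–2532.
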